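# Sign reversal and Tucker's property determine which semimonotone $\mathrm Q_0$-matrices belong to L

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Cottle and Verma proved that sufficient matrices, and later all row sufficient matrices, belong to Eaves's class L. We replace these inclusions by an exact characterization. A real square matrix $M$ belongs to L if and only if it is a semimonotone $\mathrm Q_0$-matrix, some $x\ge0$ satisfies $Mx\ge0$ and $x+Mx>0$, and no nonzero solution of the homogeneous linear complementarity problem is a limit of vectors whose signs $M$ strictly reverses. For a $\mathrm Q_0$-matrix, the last condition is equivalent to boundedness of the solution sets of all strictly feasible problems. It holds automatically for $\mathrm P_0$-matrices. For Cartesian $\mathrm P_0$-matrices over products of closed convex pointed cones, we also show that solvability of all strictly feasible problems forces their solution sets to be bounded.

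## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) $(q,M)$ asks for a vector $x$ with

$$x\ge0,\qquad q+Mx\ge0,\qquad x^T(q+Mx)=0 .$$

The vectors satisfying the two inequalities form the set $\mathrm{FEA}(q,M)$, and those satisfying all three conditions form $\mathrm{SOL}(q,M)$. Much of the theory concerns classes of matrices for which feasibility guarantees solvability; see [6]. One of these is the class L of Eaves [9].

Adler, Cottle and Verma [1] showed that every sufficient matrix lies in L. Their main theorem is the inclusion

$$\mathrm{CSU}\cap\mathrm Q_0\subset\mathrm R_1. \tag{1.1}$$

It says that, for a column sufficient $\mathrm Q_0$-matrix, strictly feasible problems have bounded solution sets. (The classes are defined in Section 2.) They passed from $\mathrm R_1$ to L by means of an auxiliary class $\mathrm T_*$. In [2] they proved the stronger inclusion $\mathrm{RSU}\subset\mathrm L$ for row sufficient matrices.

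How much of sufficiency do these conclusions require? To answer this, we introduce a class $\mathrm P_\infty$, defined by imposing the sign condition of $\mathrm P_0$-matrices only near the nonzero solutions of $(0,M)$. We prove that

$$\mathrm P_\infty\cap\mathrm Q_0=\mathrm R_1\cap\mathrm Q_0
\qquad\text{and}\qquad
\mathrm L=\mathrm E_0\cap\mathrm T_*\cap\mathrm Q_0\cap\mathrm P_\infty .$$

The first identity identifies the weakest hypothesis that can replace column sufficiency in (1.1). In the second, none of the four conditions can be omitted. Since $\mathrm P_0\subset\mathrm P_\infty\cap\mathrm E_0$, we obtain

$$\mathrm P_0\cap\mathrm Q_0\subset\mathrm R_1,\qquad
\mathrm P_0\cap\mathrm L=\mathrm P_0\cap\mathrm Q_0\cap\mathrm T_* .$$

These two statements strictly extend (1.1) and $\mathrm{RSU}\subset\mathrm L$. We also carry the first of them over to products of closed convex pointed cones, which need not be polyhedral.

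Besides [1] and [2], the closest earlier results are the following. Aganagić and Cottle proved $\mathrm P_0\cap\mathrm Q\subset\mathrm R_0$ in [3], which is the case in which every $q$ is feasible. In [4] they gave a finite test for a $\mathrm P_0$-matrix to lie in $\mathrm Q_0$. Miri and Effati [14], in proving Stone's conjecture, recently showed that the strongly degenerate complementary cones *of dimension $n-1$* of a fully semimonotone $\mathrm Q_0$-matrix lie in the boundary of the complementary range. Combined with their main theorem, our result removes the restriction on the dimension.

## 2. Notation and terminology

We mostly keep the notation of [1]. The support of a vector $x$ is $\sigma(x)$, the complement of $\alpha\subseteq\{1,\dots,n\}$ is $\bar\alpha$, and $\mathbf 1$ is a vector of ones. The symbol $\subset$ allows equality. Put

$$K(M)=\{q\mid \mathrm{SOL}(q,M)\ne\emptyset\},\qquad
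T(M)=\{y\mid y\ge0,\ M^Ty\le0\},$$

$$U(M)=\operatorname{int}\operatorname{pos}[-M\ \ I]=\{q\mid q+Mx>0\text{ for some }x\ge0\}.$$

The problem $(q,M)$ is *strictly feasible* when $q\in U(M)$. If $y^Tq<0$ for some $y\in T(M)$, then $(q,M)$ is infeasible.

**Definition 2.1.** *We write $M\in\mathrm Q_0$ if every feasible problem $(q,M)$ is solvable, and $M\in\mathrm Q$ if $K(M)=\mathbb R^n$. We write $M\in\mathrm R_0$ if $\mathrm{SOL}(0,M)=\{0\}$, and $M\in\mathrm R_1$ if $\mathrm{SOL}(q,M)$ is bounded for every $q\in U(M)$.*

**Definition 2.2.** *A nonzero vector $x$ is* strictly reversed *by $M$ if $x_i(Mx)_i<0$ for every $i\in\sigma(x)$. The set of these vectors is $N(M)$. The class $\mathrm E_0$ of* semimonotone *matrices consists of those $M$ for which $N(M)$ contains no nonnegative vector.*

The class $\mathrm P_0$ consists of the matrices with nonnegative principal minors. By a theorem of Fiedler and Pták [11], $M\in\mathrm P_0$ if and only if $N(M)=\emptyset$. In particular, $\mathrm P_0\subset\mathrm E_0$.

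**Definition 2.3.** *We write $M\in\mathrm E_1$ if each nonzero $z\in\mathrm{SOL}(0,M)$ admits nonnegative diagonal matrices $\Gamma,\Omega$ with $\Omega z\ne0$ and $(\Gamma M+M^T\Omega)z=0$. Eaves's class is $\mathrm L=\mathrm E_0\cap\mathrm E_1$.*

**Definition 2.4.** *We write $M\in\mathrm{CSU}$ if the products $x_i(Mx)_i$ all vanish whenever they are all nonpositive, and $M\in\mathrm{RSU}$ if $M^T\in\mathrm{CSU}$. Matrices in both classes are* sufficient.

**Definition 2.5.** *We write $M\in\mathrm T_*$ if $y^TMy=0$ for every $y\in T(M)$.*

The class $\mathrm T_*$ contains RSU and all copositive matrices [1]. Moreover, $\mathrm{RSU}\subset\mathrm P_0\cap\mathrm Q_0$ and $\mathrm{CSU}\subset\mathrm P_0$ [7].

The *complementary cone* of an index set $\alpha$ is

$$\operatorname{pos}C_\alpha=\{s-Mu\mid u\ge0,\ s\ge0,\ u_{\bar\alpha}=0,\ s_\alpha=0\}.$$

We call $\alpha$ *compatible* with a nonzero $z\in\mathrm{SOL}(0,M)$ if

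$$\sigma(z)\subseteq\alpha,\qquad \sigma(Mz)\subseteq\bar\alpha .$$

The cone $\operatorname{pos}C_\alpha$ is *strongly degenerate* exactly when $\alpha$ is compatible with some such $z$. Finally, a *certificate* for $\alpha$ is a vector $y$ with

$$y\in T(M)\setminus\{0\},\qquad \sigma(y)\subseteq\alpha,\qquad\sigma(M^Ty)\subseteq\bar\alpha .$$

## 3. Preliminary results

We first collect the facts that we take from [1].

**Lemma 3.1.** *The following statements hold for all real square matrices.*

(a) *$M\in\mathrm E_1$ if and only if every nonzero $z\in\mathrm{SOL}(0,M)$ admits $y\in T(M)\setminus\{0\}$ with $\sigma(y)\subseteq\sigma(z)$ and $\sigma(M^Ty)\subseteq\sigma(Mz)$.*

(b) *An index set $\alpha$ has a certificate if and only if $\operatorname{pos}C_\alpha\cap U(M)=\emptyset$.*

(c) *$M\in\mathrm R_1$ if and only if no strongly degenerate complementary cone meets $U(M)$.*

(d) *$\mathrm T_*\cap\mathrm R_1\subset\mathrm E_1\subset\mathrm R_1$.*

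These are, in order, Proposition 3.1, Corollary 3.1, Lemma 3.5, and Propositions 3.2 and 4.1 of [1]. Part (a) goes back to Garcia [12], and the second inclusion in (d) to Gowda and Sznajder [13].

We shall study unboundedness one direction at a time.

**Definition 3.1.** *Let $D(M)$ be the set of nonzero vectors $z$ for which there are $q\in U(M)$ and $u$ such that $u+\lambda z\in\mathrm{SOL}(q,M)$ for all $\lambda\ge0$.*

**Lemma 3.2.** *A vector $z$ lies in $D(M)$ if and only if $z\in\mathrm{SOL}(0,M)\setminus\{0\}$ and $\operatorname{pos}C_\alpha$ meets $U(M)$ for some $\alpha$ compatible with $z$. Consequently, $M\in\mathrm R_1$ if and only if $D(M)=\emptyset$.*

*Proof.* Let $z,q,u$ be as in Definition 3.1. Then $u$, $z$, $q+Mu$ and $Mz$ are nonnegative. With $\alpha=\sigma(u+z)$, complementarity gives $(q+Mu+\lambda Mz)_\alpha=0$ for every $\lambda>0$. Hence $(Mz)_\alpha=0$ and $(q+Mu)_\alpha=0$. Thus $z\in\mathrm{SOL}(0,M)$, the set $\alpha$ is compatible with $z$, and $q\in\operatorname{pos}C_\alpha$.

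Conversely, let $\alpha$ be compatible with $z$, and write $q\in\operatorname{pos}C_\alpha\cap U(M)$ as $s-Mu$ in accordance with the definition of the cone. Then $u+\lambda z$ solves $(q,M)$ for all $\lambda\ge0$. The last assertion follows from Lemma 3.1(c). □

**Definition 3.2.** *A matrix $M$ belongs to $\mathrm P_\infty$ if no nonzero element of $\mathrm{SOL}(0,M)$ lies in the closure $\operatorname{cl}N(M)$.*

Both $\mathrm P_0$ and $\mathrm R_0$ are contained in $\mathrm P_\infty$. The next lemma shows that $\mathrm R_1$ is contained in it as well.

**Lemma 3.3.** *Let $z\in\mathrm{SOL}(0,M)\setminus\{0\}$. Then $z\in\operatorname{cl}N(M)$ if and only if $\{i\mid x_i>0\}$ is compatible with $z$ for some $x\in N(M)$. In that case $z\in D(M)$. In particular, $\mathrm R_1\subset\mathrm P_\infty$.*

*Proof.* Suppose $z\in\operatorname{cl}N(M)$. Choose $x\in N(M)$ so close to $z$ that $x$ is positive on $\sigma(z)$ and $Mx$ is positive on $\sigma(Mz)$. Put $\alpha=\{i\mid x_i>0\}$. Since $(Mx)_\alpha<0$, this set is compatible with $z$.

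Conversely, suppose $x\in N(M)$ and $\alpha=\{i\mid x_i>0\}$ is compatible with $z$. Let $\varepsilon>0$. On $\alpha$, the vector $z+\varepsilon x$ is positive and its image under $M$ is negative. At an index in $\bar\alpha$ where $z+\varepsilon x$ is nonzero, it is negative and its image is positive. So $z+\varepsilon x\in N(M)$, and $z\in\operatorname{cl}N(M)$.

Suppose this $\alpha$ had a certificate $y$. From $(Mx)_\alpha<0$ we would get $y^T(Mx)<0$, whereas $x_{\bar\alpha}\le0$ would give $(M^Ty)^Tx\ge0$. Thus $\alpha$ has no certificate, and $z\in D(M)$ by Lemmas 3.1(b) and 3.2. □

*Remark.* By Lemma 3.3, membership in $\mathrm P_\infty$ depends only on the sign patterns of the pairs $(x,Mx)$. It can therefore be decided by solving finitely many systems of linear inequalities.

We turn to $\mathrm T_*$. Tucker [17] proved that the system

$$x\ge0,\qquad Mx\ge0,\qquad x+Mx>0 \tag{3.1}$$

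is solvable when $M$ is skew-symmetric. We say that $M$ has *Tucker's property* if (3.1) is solvable.

**Lemma 3.4.** *A matrix belongs to $\mathrm T_*$ if and only if it has Tucker's property.*

*Proof.* Let $x$ satisfy (3.1) and let $y\in T(M)$. Then $0\le y^T(Mx)=(M^Ty)^Tx\le0$, so $y_i(Mx)_i=0=(M^Ty)_ix_i$ for each $i$. At least one of $x_i$ and $(Mx)_i$ is positive. Hence $y_i(M^Ty)_i=0$ for each $i$, and $M\in\mathrm T_*$.

If (3.1) has no solution, apply Farkas's lemma to $x\ge0$, $Mx\ge0$, $x+Mx\ge\mathbf 1$. It yields $b,c\ge0$ with $c\ne0$ and $M^T(b+c)+c\le0$. The vector $y=b+c$ satisfies $y\ge c$ and $-M^Ty\ge c$. Thus $y\in T(M)$ and $y^TMy\le-c^Tc<0$. □

The following lemma uses a standard regularization argument.

**Lemma 3.5.** *Let $M\in\mathrm E_0$ and $q\notin K(M)$. There are a nonzero $z\in\mathrm{SOL}(0,M)$ and a set $\alpha$ compatible with $z$ such that every certificate $y$ for $\alpha$ satisfies $y^Tq<0$.*

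*Proof.* For $\varepsilon>0$, the matrix $A=M+\varepsilon I$ is strictly semimonotone: every nonzero $x\ge0$ has an index with $x_i>0$ and $(Ax)_i>0$. Such matrices belong to Q [6, Section 3.9]. Choose $\varepsilon_k\downarrow0$ and $x^k\in\mathrm{SOL}(q,M+\varepsilon_kI)$.

A cluster point of $(x^k)$ would solve $(q,M)$, so $\|x^k\|\to\infty$. Passing to a subsequence, assume that all $x^k$ have the same support $\alpha$ and that $x^k/\|x^k\|\to z$. The vectors $q+Mx^k+\varepsilon_kx^k$ are nonnegative and vanish on $\alpha$. Dividing by $\|x^k\|$ and taking limits gives $Mz\ge0$ and $(Mz)_\alpha=0$. Also $0\ne z\ge0$ and $\sigma(z)\subseteq\alpha$. So $z\in\mathrm{SOL}(0,M)$, and $\alpha$ is compatible with $z$.

If $y$ is a certificate for $\alpha$, then $y^TMx^k=0$ and $y^Tx^k>0$. Therefore

$$0=y^T(q+Mx^k+\varepsilon_kx^k)=y^Tq+\varepsilon_ky^Tx^k>y^Tq. \qquad\square$$

A first consequence is an existence theorem that goes back to Doverspike [8].

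**Corollary 3.1.** $\mathrm E_0\cap\mathrm R_1\subset\mathrm Q_0$.

*Proof.* Let $M\in\mathrm E_0\cap\mathrm R_1$ and $q\notin K(M)$. By Lemma 3.1(b) and (c), the set $\alpha$ of Lemma 3.5 has a certificate $y$. Since $y^Tq<0$, the problem $(q,M)$ is infeasible. □

In [1], membership in $\mathrm T_*$ is an extra hypothesis under which L can be described. In fact it is necessary for membership in L.

**Proposition 3.1.** *Every matrix in* L *has Tucker's property. That is, $\mathrm L\subset\mathrm T_*$.*

*Proof.* Let $M\in\mathrm L$. The set $\mathrm{FEA}(0,M)$ is a convex cone of nonnegative vectors. It therefore has an element $\hat x$ whose support $\beta$ contains the supports of all its elements. Define $q$ by $q_\beta=0$ and $q_{\bar\beta}=-\mathbf 1$.

Suppose $q\notin K(M)$, and take $z$ and $\alpha$ from Lemma 3.5. The vector $y$ that Lemma 3.1(a) associates with $z$ is a certificate for $\alpha$, so $y^Tq<0$. But $\sigma(y)\subseteq\sigma(z)\subseteq\beta$, so $y^Tq=0$, a contradiction.

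Hence some $x\ge0$ satisfies $Mx\ge-q$. The vector $x+\hat x$ is nonnegative, and positive on $\beta$. Its image under $M$ is nonnegative, and positive on $\bar\beta$. Thus $x+\hat x$ solves (3.1). □

## 4. The main results

Our first theorem determines the directions of all solution rays of strictly feasible problems with a $\mathrm Q_0$-matrix. As in the proof of [1, Theorem 4.1], we compare a solution ray with a solution of a perturbed problem. The new step is to move the ray first to a complementary cone with a minimal index set. Minimality supplies certificates, and these force strict signs on the difference of the two solutions.

**Theorem 4.1.** *If $M\in\mathrm Q_0$, then*

$$D(M)=\bigl(\mathrm{SOL}(0,M)\setminus\{0\}\bigr)\cap\operatorname{cl}N(M).$$

*Consequently, $\mathrm P_\infty\cap\mathrm Q_0=\mathrm R_1\cap\mathrm Q_0$.*

*Proof.* Lemma 3.3 shows that the right side is contained in $D(M)$. Let $z\in D(M)$. By Lemma 3.2, $z$ is a nonzero element of $\mathrm{SOL}(0,M)$, and there is an index set compatible with $z$ whose complementary cone meets $U(M)$. Let $\alpha$ be such a set, minimal under inclusion. Choose

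$$q=s-Mu\in U(M),\qquad u,s\ge0,\quad u_{\bar\alpha}=0,\quad s_\alpha=0 .$$

As $U(M)$ is open, there is a vector $r$ with $r_\alpha<0$, $r_{\bar\alpha}>0$ and $q+r\in U(M)$. As $M\in\mathrm Q_0$, there is $v\in\mathrm{SOL}(q+r,M)$. Put $t=q+r+Mv$ and $d=u-v$. Then

$$Md=s-t+r .$$

Since $s_\alpha=0$ and $t\ge0$, we have

$$(Md)_\alpha<0. \tag{4.1}$$

For $i\in\bar\alpha$ we have $d_i=-v_i$, and $v_i>0$ implies $t_i=0$. Hence

$$d_{\bar\alpha}\le0,\qquad\text{and}\qquad (Md)_i>0\ \text{ whenever } i\in\bar\alpha \text{ and } d_i<0. \tag{4.2}$$

We claim that

$$d_j>0\qquad\text{for every } j\in\alpha\setminus\sigma(z). \tag{4.3}$$

For such a $j$, the set $\alpha\setminus\{j\}$ is still compatible with $z$. By minimality its cone misses $U(M)$, so it has a certificate $y$ by Lemma 3.1(b). This $y$ is nonnegative, nonzero and supported in $\alpha$. The vector $M^Ty$ is nonpositive and vanishes on $\alpha\setminus\{j\}$. From (4.1) and (4.2),

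$$0>y^TMd=(M^Ty)_j\,d_j+\sum_{i\in\bar\alpha}(M^Ty)_i\,d_i\ \ge\ (M^Ty)_j\,d_j .$$

Since $(M^Ty)_j\le0$, this proves (4.3).

Now let $x=z+\varepsilon d$ with $\varepsilon>0$ small. By (4.3), $x_\alpha>0$. By (4.1), $(Mx)_\alpha=\varepsilon(Md)_\alpha<0$. If $i\in\bar\alpha$ and $x_i\ne0$, then (4.2) gives

$$x_i=\varepsilon d_i<0,\qquad (Mx)_i=(Mz)_i+\varepsilon(Md)_i>0 .$$

Thus $z+\varepsilon d\in N(M)$ for all small $\varepsilon>0$, and $z\in\operatorname{cl}N(M)$. The identity of classes now follows from Lemma 3.2. □

We can now characterize L among all real square matrices.

**Theorem 4.2.** $\ \mathrm L=\mathrm E_0\cap\mathrm T_*\cap\mathrm R_1=\mathrm E_0\cap\mathrm T_*\cap\mathrm Q_0\cap\mathrm P_\infty$.

*Proof.* Proposition 3.1 and the inclusion $\mathrm E_1\subset\mathrm R_1$ give $\mathrm L\subset\mathrm E_0\cap\mathrm T_*\cap\mathrm R_1$. The reverse inclusion follows from $\mathrm T_*\cap\mathrm R_1\subset\mathrm E_1$. Finally, Corollary 3.1 and Theorem 4.1 give

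$$\mathrm E_0\cap\mathrm R_1=\mathrm E_0\cap\mathrm Q_0\cap\mathrm R_1=\mathrm E_0\cap\mathrm Q_0\cap\mathrm P_\infty. \qquad\square$$

For $\mathrm P_0$-matrices, two of the four conditions hold automatically.

**Corollary 4.1.** *Let $M\in\mathrm P_0$.*

(a) *$M\in\mathrm Q_0$ if and only if $M\in\mathrm R_1$. In that case every strongly degenerate complementary cone, of any dimension, lies in the boundary of $K(M)$.*

(b) *$M\in\mathrm L$ if and only if $M\in\mathrm Q_0$ and the system (3.1) is solvable.*

*Proof.* Recall that $\mathrm P_0\subset\mathrm E_0\cap\mathrm P_\infty$. The equivalence in (a) follows from Theorem 4.1 and Corollary 3.1. The assertion about cones follows from Lemma 3.1(c), because $\operatorname{int}K(M)=U(M)$ for $M\in\mathrm Q_0$. Part (b) follows from Theorem 4.2 and Lemma 3.4. □

*Remark.* Since $\mathrm{CSU}\subset\mathrm P_0$, part (a) contains (1.1). Since $\mathrm{RSU}\subset\mathrm P_0\cap\mathrm Q_0\cap\mathrm T_*$, part (b) contains the inclusion $\mathrm{RSU}\subset\mathrm L$ of [2]. It also shows that one linear program decides whether a matrix known to be in $\mathrm P_0\cap\mathrm Q_0$ lies in L.

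A matrix is *fully semimonotone* if all its principal pivot transforms, including the matrix itself, are semimonotone. Theorem 4.5 of the preprint [14] states that every fully semimonotone $\mathrm Q_0$-matrix is in $\mathrm P_0$. With that theorem, Corollary 4.1 extends to all fully semimonotone $M$. None of our numbered results depends on [14].

The equivalence in Corollary 4.1(a) has a counterpart for nonpolyhedral cones. Let

$$\mathcal K=\mathcal K_1\times\dots\times\mathcal K_m\subseteq\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}=\mathbb R^n,$$

where each $\mathcal K_i$ is a closed convex pointed cone. Each dual cone $\mathcal K_i^*$ then has nonempty interior. Until the end of the proof of Theorem 4.3, subscripts on vectors in $\mathbb R^n$ denote blocks, and $M_{\bullet j}$ is the $j$th block column of $M$. The problem $(q,M,\mathcal K)$ asks for

$$x\in\mathcal K,\qquad q+Mx\in\mathcal K^*,\qquad x^T(q+Mx)=0 .$$

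It is strictly feasible when $q$ lies in $\mathcal U=\operatorname{int}\mathcal K^*-M\mathcal K$. The usual block version of the class $\mathrm P_0$ is the following; see [5], [10].

**Definition 4.1.** *$M$ is a* Cartesian $\mathrm P_0$-matrix *if every $x\ne0$ has a block $x_i\ne0$ with $x_i^T(Mx)_i\ge0$.*

**Theorem 4.3.** *Let $\mathcal K$ be as above and let $M$ be a Cartesian $\mathrm P_0$-matrix. The following are equivalent.*

(a) *The problem $(q,M,\mathcal K)$ is solvable for every $q\in\mathcal U$.*

(b) *The solutions of $(q,M,\mathcal K)$ are uniformly bounded as $q$ ranges over any compact subset of $\mathcal U$.*

*Proof.* The set $\mathcal U$ is an open convex cone containing $\operatorname{int}\mathcal K^*$. Its closure $\mathcal F$ satisfies $\mathcal F+\mathcal U\subseteq\mathcal U$. The dual cone of $\mathcal F$ is

$$\mathcal T=\{y\in\mathcal K\mid -M^Ty\in\mathcal K^*\}.$$

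Thus every $p\notin\mathcal F$ satisfies $y^Tp<0$ for some $y\in\mathcal T$. Fix $h\in\operatorname{int}\mathcal K^*$.

Assume (a), and suppose that (b) fails. Then there are $q^k\to q\in\mathcal U$ and solutions $x^k$ of $(q^k,M,\mathcal K)$ with $\|x^k\|\to\infty$. After passing to a subsequence, we can partition $\{1,\dots,m\}$ into $\alpha\ne\emptyset$ and $\beta$ so that

$$\|x_i^k\|\to\infty\quad(i\in\alpha),\qquad x_j^k\to u_j\in\mathcal K_j\quad(j\in\beta).$$

For $j\in\beta$ put $g^j=M_{\bullet j}u_j$. Then $y^Tg^j\le0$ for all $y\in\mathcal T$. For $\rho>0$, $\theta\in\mathbb R^\beta_+$ and $r\in\mathbb R^n$, define

$$p(\rho,\theta,r)=\rho q+\sum_{j\in\beta}(\rho-\theta_j)g^j+r .$$

*Step 1: choosing a perturbation.* Call $\gamma\subseteq\beta$ *admissible* if there are such $\rho,\theta,r$ and vectors $y^j\in\mathcal T$ $(j\in\gamma)$ for which $p=p(\rho,\theta,r)$ lies in $\mathcal F$ and

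$$-r_i\in\operatorname{int}\mathcal K_i^*\quad(i\in\alpha),\qquad r_l=0\quad(l\in\beta\setminus\gamma), \tag{4.4}$$

$$r_j=(M^Ty^j)_j,\qquad (y^j)^T(p+\theta_jg^j)<0\qquad(j\in\gamma). \tag{4.5}$$

The empty set is admissible: take $\rho=1$, $\theta=\mathbf 1$ and a small $r$ satisfying (4.4). Fix a maximal admissible set $\gamma$, together with its data.

Decreasing $\theta_l$ for some $l\in\beta\setminus\gamma$ adds a nonnegative multiple of $g^l$ to $p$, which preserves (4.5). We may therefore replace $\theta$ by a vector of least coordinate sum in the nonempty compact set

$$\{\theta'\mid 0\le\theta'\le\theta,\ \ \theta'_\gamma=\theta_\gamma,\ \ p(\rho,\theta',r)\in\mathcal F\}.$$

We claim that, after this replacement,

$$\theta_l=0\qquad(l\in\beta\setminus\gamma). \tag{4.6}$$

Suppose $\theta_l>0$ for such an $l$. By minimality $p+\theta_lg^l\notin\mathcal F$, so some $y\in\mathcal T$ satisfies

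$$y^T(p+\theta_lg^l)<0. \tag{4.7}$$

Replace $(\rho,\theta)$ by $(\rho+\delta,\theta+\delta\mathbf 1)$ with $\delta>0$. This changes $p$ to $p+\delta q\in\mathcal U$, and for small $\delta$ it preserves (4.5) and (4.7). Next, replace the block $r_l=0$ by $c(M^Ty)_l$ with $c>0$. For small $c$, the vector $p$ stays in $\mathcal U$, and (4.5) and (4.7) still hold. With $y^l=cy$, the set $\gamma\cup\{l\}$ is admissible. This contradicts maximality and proves (4.6).

*Step 2: solving the perturbed problem.* Put $r'=r+\tau h$ and $p'=p+\tau h\in\mathcal U$, where $\tau>0$. By (4.4) and (4.5), we can choose $\tau$ so small that

$$-r'_i\in\operatorname{int}\mathcal K_i^*\quad(i\in\alpha),\qquad
\theta_ju_j^Tr'_j+(y^j)^Tp'<0\quad(j\in\gamma).$$

Here we used $u_j^Tr_j=(y^j)^Tg^j$. We also have $r'_l\in\operatorname{int}\mathcal K_l^*$ for $l\in\beta\setminus\gamma$.

By (a), the problem $(p',M,\mathcal K)$ has a solution $v$. Put $t=p'+Mv$. For $j\in\gamma$, the relations $y^j\in\mathcal T$, $v\in\mathcal K$ and $t\in\mathcal K^*$ give

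$$0\le(y^j)^Tt\le(y^j)^Tp'+v_j^Tr_j\le(y^j)^Tp'+v_j^Tr'_j .$$

Consequently,

$$(\theta_ju_j-v_j)^Tr'_j<0\qquad(j\in\gamma). \tag{4.8}$$

*Step 3: comparing solutions.* Let $\xi^k\in\mathcal K$ have blocks $\rho x_i^k$ for $i\in\alpha$ and $\theta_jx_j^k$ for $j\in\beta$. Put $d^k=\xi^k-v$ and $s^k=q^k+Mx^k$. Then

$$Md^k=\rho s^k-t+r^k,\qquad\text{where}\quad
r^k=p'-\rho q^k-\sum_{j\in\beta}(\rho-\theta_j)M_{\bullet j}x_j^k\ \longrightarrow\ r' .$$

Complementarity holds block by block, so $(\xi_i^k)^Ts_i^k=0=v_i^Tt_i$ for every $i$. The cross products $(\xi_i^k)^Tt_i$ and $v_i^Ts_i^k$ are nonnegative. Hence

$$(d_i^k)^T(Md^k)_i\le(d_i^k)^Tr_i^k\qquad(i=1,\dots,m). \tag{4.9}$$

There are three kinds of blocks.

- If $i\in\alpha$, the right side of (4.9) tends to $-\infty$, because $x_i^k\in\mathcal K_i$, $\|x_i^k\|\to\infty$ and $-r'_i\in\operatorname{int}\mathcal K_i^*$.
- If $i\in\gamma$, the right side has a negative limit by (4.8).
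- If $i\in\beta\setminus\gamma$, then $d_i^k=-v_i$ by (4.6). Either this block is zero, or the right side tends to $-v_i^Tr'_i<0$.

For large $k$, therefore, $d^k\ne0$ and $(d_i^k)^T(Md^k)_i<0$ for every nonzero block. This contradicts Definition 4.1, so (a) implies (b).

The converse is a standard degree argument; compare [10, Chapter 2]. Assume (b), let $q\in\mathcal U$, and put $q^\lambda=(1-\lambda)h+\lambda q\in\mathcal U$ for $0\le\lambda\le1$. Let $\Pi$ be the Euclidean projection onto $\mathcal K$. The zeros of

$$H_\lambda(x)=x-\Pi(x-q^\lambda-Mx)$$

are the solutions of $(q^\lambda,M,\mathcal K)$. By (b), they all lie in one open ball about the origin.

A nonzero solution for $\lambda=0$ would have $x_i^T(Mx)_i=-x_i^Th_i<0$ in every nonzero block, which is impossible. Near the origin, $x-h-Mx\in-\mathcal K^*$, so $H_0(x)=x$ there. Thus $H_0$ has degree one on the ball. By homotopy invariance, $H_1$ has a zero. □

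When $m=1$, the matrix is positive semidefinite and both statements are classical. When every $\mathcal K_i$ is a half-line, we are in the setting of Corollary 4.1(a). The theorem also covers arbitrary products of second-order cones and semidefinite cones.

We close with three remarks on the standard LCP.

*Remark.* Corollary 4.1 covers matrices that are neither row nor column sufficient. Let

$$M=\begin{bmatrix}0&A\\-B^T&0\end{bmatrix},\qquad
A=\begin{bmatrix}1&1&1\\1&1&2\end{bmatrix},\qquad
B=\begin{bmatrix}1&1&1\\1&2&2\end{bmatrix}.$$

Each principal minor of $M$ is zero or a product of corresponding minors of $A$ and $B$, so $M\in\mathrm P_0$. The solutions of $(0,M)$ are the vectors $z\ge0$ with $z_1=z_2=0$. For nonzero such $z$, the choice $y=z$ satisfies Lemma 3.1(a). Thus $M\in\mathrm P_0\cap\mathrm L=\mathrm P_0\cap\mathrm Q_0\cap\mathrm T_*$. However,

$$M(2,-1,1,-1,0)^T=(0,0,-1,0,0)^T,\qquad M^T(-1,1,0,1,-1)^T=(0,0,0,0,1)^T,$$

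so $M\notin\mathrm{CSU}\cup\mathrm{RSU}$. The matrix is not in $\mathrm R_0$, and it is not copositive since $x^TMx=-x_2x_4$.

*Remark.* None of the four conditions in Theorem 4.2 is redundant. Consider

$$M_1=\begin{bmatrix}-1&2\\2&-1\end{bmatrix},\qquad
M_2=\begin{bmatrix}1&0\\-1&0\end{bmatrix},\qquad
M_3=\begin{bmatrix}0&1\\0&1\end{bmatrix}.$$

- The complementary cones of $M_1$ cover the plane (see [16]), $M_1\in\mathrm R_0$, and $\mathbf 1$ solves (3.1). Only $\mathrm E_0$ fails.
- The matrix $M_2$ is in $\mathrm P_0\cap\mathrm Q_0$, as noted in [1]. The vector $y=(1,2)^T\in T(M_2)$ has $y^TM_2y=-1$. Only $\mathrm T_*$ fails.
- The matrix $M_3$ is in $\mathrm P_0$, and $\mathbf 1$ solves (3.1). The problem with $q=(-1,0)^T$ is feasible and has no solution. Only $\mathrm Q_0$ fails.
- Murthy, Parthasarathy and Ravindran [15] found a copositive Q-matrix outside $\mathrm R_0$. It lies in $\mathrm E_0\cap\mathrm T_*\cap\mathrm Q_0$ but not in $\mathrm R_1$. By Theorem 4.1, only $\mathrm P_\infty$ fails.

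*Remark.* The proof of (1.1) in [1] uses solvability only near the given $q$. It therefore shows that a column sufficient matrix has bounded solution sets throughout $\operatorname{int}K(M)$. This local statement is false for $\mathrm P_0$. Take

$$M=\begin{bmatrix}1&1&0&0\\1&1&0&0\\-1&1&1&0\\-1&1&2&0\end{bmatrix},\qquad q=(-1,-1,0,0)^T .$$

The matrix is block triangular with positive semidefinite diagonal blocks, so it lies in $\mathrm P_0$. For $p$ near $q$, the problem $(p,M)$ is solved by $(-p_1,0,-p_1-p_3,0)^T$ if $p_1\le p_2$, and by $(0,-p_2,0,0)^T$ otherwise. Hence $q\in\operatorname{int}K(M)$. Nevertheless $(\tfrac12,\tfrac12,0,\lambda)^T$ solves $(q,M)$ for every $\lambda\ge0$. This is why the proof of Theorem 4.1 moves to another right-hand side before perturbing it.
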